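\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{apalike}
\allowdisplaybreaks
\newcommand{\T}{^{\top}}
\newcommand{\ws}{\omega_s}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Inertial Navigation With Intermittent Measurements in a Planetary Gravity Field: The Half Schuler Period Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Inertial navigation, intermittent measurements, hybrid observers, Schuler period, harmonic functions
\end{keyword}

\begin{abstract}
This paper asks how long an inertial navigation system can wait between landmark measurements when gravity depends on position. The vehicle moves arbitrarily outside a sphere enclosing a uniformly rotating planet with any known mass distribution, and each measurement determines its pose. Let $\ws^2$ be the largest restoring gravity gradient on the sphere, and let the sampling intervals lie in $[T_m,T_M]$ with $T_m>0$. For $T_M<\pi/\ws$, about 42 minutes for the Earth, we construct finite-dimensional hybrid observers that converge globally at any prescribed exponential rate and are input-to-state stable. If the planet spins more slowly than $\ws/2$, they also recover an unknown planet-fixed gravity offset. The limit is sharp for planets that do not rotate or are symmetric about their spin axis. For these planets no estimator has a finite noise gain when $T_M\geq\pi/\ws$. Below the limit, with known gravity and exact fixes, the optimal gain from specific-force error to velocity error at the sampling times is $\tan(\ws T_M/2)/\ws$. The main tool is an inequality for harmonic fields, which extends the local bounds on the gravity gradient without loss to pairs of points separated by the planet.
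\end{abstract}

\end{frontmatter}

\section{Introduction}

An inertial navigation system integrates gyroscope and accelerometer readings and corrects the result whenever an external measurement arrives. A basic design question is how rarely these corrections may arrive if the estimates are to converge from every initial error and along every motion.

Nonlinear observer theory has mostly studied navigation under constant gravity. In that model the invariant extended Kalman filter is locally stable \cite{barrau2017}, and global or almost global observers are available for continuous measurements \cite{wang2020a,vangoor2025}. Intermittent landmark measurements were treated in \cite{wang2020b}, the starting point of this work. That paper gives fixed-gain and variable-gain hybrid observers, with and without estimation of the gravity vector, and proves exponential stability with a large domain of attraction. Its variable-gain designs accommodate any finite bound $T_M$ on the sampling intervals. Constant gravity is also the setting of recent work on intermittent satellite measurements \cite{saha2026}, and it underlies the group structure found for a rotating Earth in \cite{brossard2022}.

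The constant-gravity model is least accurate when the intervals are long. A position error produces a gravity error, which makes the horizontal errors oscillate with the 84-minute period of \cite{schuler1923} and makes the vertical error grow. The error dynamics then depend on the trajectory, so the arguments above no longer apply. Navigation filters handle this effect by linearization, see for instance \cite{hager2026}. The nonlinear observer of \cite{grip2013} allows position-dependent gravity but uses continuous position measurements. General sampled-data designs \cite{karafyllis2009,etienne2017} give sufficient bounds on $T_M$ for particular observers. In the other direction, the classical sampling criterion of \cite{kalman1963} shows that the linearized Schuler oscillator is unobservable when sampled at half its period. This leaves open whether large errors, maneuvers, an irregular planet or an unknown gravity vector cause failure much earlier.

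We show that they do not. For a vehicle outside a sphere enclosing the planet, with $\ws^2$ the largest restoring gravity gradient on that sphere, we prove the following.
\begin{itemize}
\item For every mass distribution, the local sector bounds on the gravity gradient hold between any two exterior points (Theorem~\ref{thm:gravity}). The mean value theorem does not give this, because the segment joining the points may cross the planet.
\item If $T_M<\pi/\ws$, there are finite-dimensional, robust, globally convergent hybrid observers with any exponential rate. If the spin rate is below $\ws/2$, an unknown planet-fixed gravity offset can be estimated under the same bound on $T_M$ (Theorem~\ref{thm:bank}).
\item If the field is time-invariant in the inertial frame, no estimator has a finite noise gain for $T_M\geq\pi/\ws$. For smaller $T_M$, known gravity and exact fixes, we find the optimal gain from specific-force error to velocity error (Theorem~\ref{thm:limit}). Given the noise bound, our observers approach this gain arbitrarily closely.
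\item With known gravity, the translational fixed-gain structure of \cite{wang2020b} converges globally for $T_M<1.246/\ws$. Around a spherical planet it cannot do so exponentially, for any scalar gains, once $T_M>1.48/\ws$ (Theorem~\ref{thm:fixed}).
\end{itemize}
To our knowledge, this is the first sharp sampling limit for global inertial navigation in a Newtonian field. Several of the tools are classical. Unique solvability of two-point boundary value problems on short intervals is treated in \cite[Ch.~XII]{hartman1964}. The proof of Theorem~\ref{thm:gravity} combines reflection with a maximum principle, in the spirit of two-point arguments such as \cite{andrews2011}. The lower bounds use indistinguishable pairs, as in optimal recovery \cite{micchelli1977}. Banks of models on a shrinking grid appear in \cite{chong2015,liberzon2018}.

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:limit} establishes the sampling limit, Section~\ref{sec:obs} constructs the observers, and Section~\ref{sec:examples} evaluates the results for a sphere and for the oblate Earth. The proofs are collected in the appendices.

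\section{Preliminary Material}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_3=[0,0,1]\T$, and $x^\times$ for the matrix with $x^\times y=x\times y$. The largest eigenvalue of a symmetric matrix $H$ is $\lambda_M(H)$. For $\sigma,\tau>0$ with $\sigma\tau<\pi$, let
\begin{equation}\label{eq:chi}
\chi_{\sigma,\tau}(t)=\frac1{\sigma^2}\left(\frac{\cos\sigma(t-\tau/2)}{\cos(\sigma\tau/2)}-1\right),\quad t\in[0,\tau].
\end{equation}
This function is nonnegative and solves $\ddot\chi+\sigma^2\chi=-1$. It vanishes at both endpoints, where its slopes are $\pm\tan(\sigma\tau/2)/\sigma$.

\subsection{Gravity Field}

The planet rotates about the origin of an inertial frame with known constant angular velocity $\Omega\in\RR^3$. Let $E(t)=\exp(t\Omega^\times)$ and $\Dom=\{p\in\RR^3:\|p\|\geq r_0\}$, where $r_0>0$.

\begin{assum}\label{as:field}
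The potential $U$, expressed in the planet frame, is known and harmonic on a neighborhood of $\Dom$. It tends to zero at infinity and is not identically zero on $\Dom$.
\end{assum}

This covers every mass distribution compactly supported in the open ball of radius $r_0$. The gravitational acceleration is $g(t,p)=-E(t)\nabla U(E(t)\T p)$. We call the field \emph{stationary} if $g$ does not depend on $t$, as happens when $\Omega=0$ or $U$ is symmetric about the spin axis. Define the \emph{Schuler frequency} $\ws$ by
\begin{equation}\label{eq:ws}
\ws^2=\max_{p\in\Dom}\lambda_M(\nabla^2U(p)).
\end{equation}
The Hessian is traceless, has harmonic entries and vanishes at infinity. Hence $\ws>0$, and the maximum is attained on the sphere $\|p\|=r_0$. For $U=-\mu/\|p\|$ one recovers the usual value $\ws^2=\mu/r_0^3$.

\subsection{Kinematics and Measurements}

The attitude $R\in SO(3)$, position $p$ and velocity $v$ obey
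\begin{equation}\label{eq:plant}
\begin{aligned}
\dot R&=R\omega^\times, & \dot p&=v,\\
\dot v&=g(t,p)+d+Ra,\quad & \dot d&=\Omega^\times d.
\end{aligned}
\end{equation}
The angular velocity $\omega$ and the specific force $a$ are measured continuously. In the \emph{known gravity case}, $d=0$. In the \emph{unknown gravity case}, $d$ is an unknown vector fixed in the planet frame. The model of \cite{wang2020b} corresponds to $U=0$ and $\Omega=0$. A \emph{motion} is a solution of \eqref{eq:plant} with measurable, locally bounded $\omega,a$ and with $p(t)\in\Dom$ for all $t\geq0$. No uniform bound on speed or acceleration is imposed.

\begin{assum}\label{as:meas}
The sampling times satisfy $t_0=0$ and $0<T_m\leq t_{j+1}-t_j\leq T_M$. At each $t_j$, the vectors $y_i=R\T(p_i-p)$ are measured for at least three non-collinear landmarks whose current inertial positions $p_i$ are known.
\end{assum}

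The relations $p_i-p_k=R(y_i-y_k)$ determine $R(t_j)$, and then $p(t_j)$. Let $\bar R$ be reset to the reconstructed attitude at each $t_j$ and propagated with the gyroscope in between. For exact sensors $\bar R=R$, whatever the gravity field. It remains to estimate $x=(p,v)$, or $x=(p,v,d)$ when gravity is unknown. The available data are the computed inertial specific force and the position fixes,
\begin{equation}\label{eq:data}
\hat f(t)=R(t)a(t)-n(t),\qquad \bar p_j=p(t_j)+\nu_j .
\end{equation}
All sensor errors, including uncompensated biases and the effect of attitude errors, enter through $n$ and $\nu_j$.

\begin{rem}
A continuous attitude estimate, as sought in \cite{wang2020b}, is $\hat R=\exp(\eta^\times)\bar R$. Here $\dot\eta=-\lambda\eta$, and at each $t_j$ the matrix $\eta^\times$ is reset to a logarithm of least norm of $\hat R(\bar R^+)\T$. For exact sensors, the angle of $R\hat R\T$ decays as $e^{-\lambda t}$ from any initial value.
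\end{rem}

We call an observer \emph{robustly globally exponentially convergent} (RGE) with rate $\lambda>0$ if there is a constant $c$ such that
\begin{equation}\label{eq:RGE}
\|x(t)-\hat x(t)\|\leq ce^{-\lambda t}\|x(0)-\hat x(0)\|+cW_\lambda(t)
\end{equation}
for all motions, sampling sequences, initial estimates and locally bounded errors, where
\[
W_\lambda(t)=\sup_{s\leq t}e^{-\lambda(t-s)}\|n(s)\|+\max_{t_j\leq t}e^{-\lambda(t-t_j)}\|\nu_j\|.
\]
To state limits that apply to every method, define
\begin{equation}\label{eq:minimax}
\Err(\delta)=\inf\,\sup\,\limsup_{j\to\infty}\|v(t_j)-\hat v(t_j)\|.
\end{equation}
The supremum is over all motions with $d=0$, all sampling sequences, and all errors with $\|n(t)\|\leq\delta$ and $\nu_j=0$. The infimum is over all maps from data to estimates. These maps may be noncausal and may use $\delta$ and the true attitude. An RGE observer, for either gravity case, gives $\Err(\delta)\leq c\delta$.

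\section{The Sampling Limit}\label{sec:limit}

\subsection{A Global Inequality for Gravity}

By \eqref{eq:ws} and Laplace's equation, the eigenvalues of $\partial g/\partial p$ lie in $[-\ws^2,2\ws^2]$ on $\Dom$. Our first result gives the same sector for finite differences.

\begin{thm}\label{thm:gravity}
Under Assumption~\ref{as:field}, for all $t$ and all $p,q\in\Dom$,
\begin{equation}\label{eq:sector}
\Big\|g(t,p)-g(t,q)-\frac{\ws^2}{2}(p-q)\Big\|\leq\frac{3\ws^2}{2}\|p-q\|.
\end{equation}
\end{thm}
\begin{pf}
See Appendix~\ref{app:gravity}.
\end{pf}

Integrating the gradient along a path around the planet would lose a factor $\pi/2$ on the right, and the resulting sampling bound would not be sharp.

An estimated trajectory may enter the ball, so the observers need a model there. By the theorem of \cite{kirszbraun1934}, a Lipschitz map from a subset of $\RR^3$ to $\RR^3$ extends to $\RR^3$ with the same constant. Apply it to $g(0,p)-\ws^2p/2$ and add $\ws^2p/2$ back, to obtain an extension $G_0$ of $g(0,\cdot)$. Then $G(t,p)=E(t)G_0(E(t)\T p)$ equals $g$ on $\Dom$ and satisfies \eqref{eq:sector} on all of $\RR^3$. For a spherical planet one can take $G_0(p)=-\mu p/\max\{\|p\|,r_0\}^3$. Writing $e=p-q$ and $\Delta=G(t,p)-G(t,q)$, we obtain
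\begin{gather}
e\T\Delta\geq-\ws^2\|e\|^2,\qquad \|\Delta\|\leq2\ws^2\|e\|,\label{eq:oneside}\\
\|\Delta+\ws^2e\|^2\leq3\ws^2\,e\T(\Delta+\ws^2e).\label{eq:coco}
\end{gather}
The \emph{extended model} with input $f$ is
\begin{equation}\label{eq:model}
\dot p=v,\quad \dot v=G(t,p)+d+f,\quad \dot d=\Omega^\times d.
\end{equation}
It is globally Lipschitz, and every motion solves it with $f=Ra$.

\subsection{Optimal Accuracy and Loss of Observability}

For $T_M<\pi/\ws$, set
\begin{equation}\label{eq:gamma}
\gamma=\frac{\tan(\ws T_M/2)}{\ws},\qquad
\gamma_p=\frac{\sec(\ws T_M/2)-1}{\ws^2}.
\end{equation}

\begin{thm}\label{thm:limit}
Let Assumptions~\ref{as:field} and~\ref{as:meas} hold.
\begin{itemize}
\item[(a)] If $T_M<\pi/\ws$, then $\Err(\delta)\leq\gamma\delta$ for all $\delta\geq0$.
\item[(b)] If the field is stationary, then
\[
\lim_{\delta\downarrow0}\frac{\Err(\delta)}{\delta}=
\begin{cases}\gamma,&T_M<\pi/\ws,\\ +\infty,&T_M\geq\pi/\ws.\end{cases}
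\]
\item[(c)] If the field is stationary and $T_M>\max\{T_m,\pi/\ws\}$, then $\Err(0)>0$. More precisely, for some admissible periodic sampling, two periodic motions give identical exact sensor readings although their velocities differ at every sampling time.
\end{itemize}
\end{thm}
\begin{pf}
See Appendix~\ref{app:limit}.
\end{pf}

\begin{rem}\label{rem:bvp}
The estimator in (a) stores $\hat f$ over the last interval and solves
\begin{equation}\label{eq:bvp}
\ddot q=G(t,q)+\hat f,\quad q(t_j)=\bar p_j,\quad q(t_{j+1})=\bar p_{j+1}.
\end{equation}
The proof gives a globally convergent iteration for this problem. The memory of this estimator is infinite-dimensional. The observers of the next section store no signals.
\end{rem}

\section{Hybrid Observers Design}\label{sec:obs}

\subsection{Fixed-gain Design}

For known gravity, consider
\begin{equation}\label{eq:fixed}
\underbrace{\begin{array}{l}\dot{\hat p}=\hat v\\ \dot{\hat v}=G(t,\hat p)+\hat f\end{array}}_{t\neq t_j}
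\qquad
\underbrace{\begin{array}{l}\hat p^+=\hat p+k_p(\bar p_j-\hat p)\\ \hat v^+=\hat v+k_v(\bar p_j-\hat p)\end{array}}_{t=t_j}
\end{equation}
with scalar gains. This is the translational part of the fixed-gain observer of \cite{wang2020b} at zero attitude error, with gravity evaluated at the estimated position.

\begin{thm}\label{thm:fixed}
Let Assumptions~\ref{as:field} and~\ref{as:meas} hold, with known gravity.
\begin{itemize}
\item[(a)] If $\ws T_M<\sqrt2\ln(1+\sqrt2)=1.246\ldots$, then \eqref{eq:fixed} with $k_p=1$ and $k_v=\ws$ is RGE with some positive rate.
\item[(b)] If $U=-\mu/\|p\|$ with $\mu>0$ and $\ws T_M>1.48$, then \eqref{eq:fixed} is not RGE for any $k_p,k_v\in\RR$.
\end{itemize}
\end{thm}
\begin{pf}
See Appendix~\ref{app:fixed}.
\end{pf}

In (b), any gain large enough for the vertical channel overcorrects the horizontal ones. Reaching $\pi/\ws$ requires a different structure.

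\subsection{Multiple-copy Design}

Let $\xi=v$ in the known gravity case and $\xi=(v,d)$ in the unknown gravity case. The design rests on the following global observability estimate.

\begin{lem}\label{lem:obs}
Let Assumptions~\ref{as:field} and~\ref{as:meas} hold with $T_M<\pi/\ws$. In the unknown gravity case, assume also that $\|\Omega\|<\ws/2$. Then there are an integer $N\geq1$ and constants $\kappa,\kappa'>0$, depending only on $\ws,\Omega,T_m,T_M$, with the following property. Suppose that two solutions of \eqref{eq:model} on $[t_j,t_{j+N}]$ have inputs within $\delta$ of each other, and positions within $\varrho$ of each other at $t_j,\dots,t_{j+N}$. Then
\begin{equation}\label{eq:obs}
\|\xi(t_{j+N})-\xi'(t_{j+N})\|\leq\kappa\varrho+\kappa'\delta.
\end{equation}
For known gravity one can take $N=1$ and $\kappa'=\gamma$.
\end{lem}
\begin{pf}
See Appendix~\ref{app:obs}.
\end{pf}

\begin{rem}
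For unknown gravity, the proof uses Laplace's equation in an essential way. It needs the constant $3$ in \eqref{eq:coco}, which comes from the dimension of space, to be smaller than $4(1-\|\Omega\|^2/\ws^2)$. For the Earth, $\|\Omega\|/\ws\approx0.06$.
\end{rem}

Fix these constants, with $N=1$ and $\kappa'=\gamma$ for known gravity. By Gronwall's inequality there is $c_1$ such that any two solutions of \eqref{eq:model} satisfy, for $s\leq t\leq s+NT_M$,
\begin{multline}\label{eq:gronwall}
\|x(t)-x'(t)\|\leq c_1\Big(\|p(s)-p'(s)\|\\
+\|\xi(s)-\xi'(s)\|+\sup_{[s,t]}\|f-f'\|\Big).
\end{multline}
Choose $\varepsilon\in(0,1]$ and a finite set $\mathcal U\ni0$ such that every point of the closed unit ball of the $\xi$-space is within $\varepsilon$ of $\mathcal U$. Choose also $\delta_0\geq0$, a nominal bound on $\|n\|$ that may be taken to be zero. For each $i=(u,b)\in\mathcal U\times\{0,1\}$, the observer runs a copy of the model and records its largest residual:
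\begin{equation}\label{eq:bank}
\underbrace{\begin{array}{l}
\dot p^i=v^i\\ \dot v^i=G(t,p^i)+d^i+\hat f\\ \dot d^i=\Omega^\times d^i,\quad\dot\rho^i=0
\end{array}}_{t\neq t_j}
\quad
\underbrace{\begin{array}{l}
x^{i+}=x^i\\ \rho^{i+}=\max\{\rho^i,\\ \qquad\ \|\bar p_j-p^i\|\}
\end{array}}_{t=t_j}
\end{equation}
The variables $d^i$ are omitted when gravity is known. Whenever $j$ is a positive multiple of $N$, the update is followed by a restart. One selects an index $i_*$ with the smallest residual, sets $\hat\xi=\xi^{i_*}$ and $r=\kappa\rho^{i_*}$, and puts
\begin{equation}\label{eq:restart}
p^{i+}=\bar p_j,\quad \xi^{i+}=\hat\xi+(r+2b\gamma\delta_0)u,\quad \rho^{i+}=0.
\end{equation}
The observer is initialized by \eqref{eq:restart} at $t_0$, with arbitrary $\hat\xi$ and $r=0$. Its output $\hat x$ is the copy $i=(0,0)$.

\begin{thm}\label{thm:bank}
Let the hypotheses of Lemma~\ref{lem:obs} hold. Given $\lambda>0$, choose $\varepsilon$ so that
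\[
\theta:=\kappa c_1\varepsilon\leq\tfrac12e^{-\lambda NT_M}.
\]
Then \eqref{eq:bank}--\eqref{eq:restart} is RGE with rate $\lambda$. Moreover, if gravity is known, $\nu_j=0$ and $\|n(t)\|\leq\delta_0$, the updated estimates satisfy
\begin{equation}\label{eq:nearopt}
\limsup_{j\to\infty}\|v(t_j)-\hat v(t_j)\|\leq\frac{1+\theta}{1-\theta}\,\gamma\delta_0 .
\end{equation}
\end{thm}
\begin{pf}
See Appendix~\ref{app:bank}.
\end{pf}

Theorems~\ref{thm:limit}(b) and~\ref{thm:bank} give the following characterization.

\begin{cor}\label{cor:main}
Let Assumptions~\ref{as:field} and~\ref{as:meas} hold, with a stationary field. The following are equivalent:
\begin{itemize}
\item[(i)] $T_M<\pi/\ws$;
\item[(ii)] $\Err(\delta)=O(\delta)$ as $\delta\downarrow0$;
\item[(iii)] for known gravity and every $\lambda>0$, there is a finite-dimensional hybrid observer that is RGE with rate $\lambda$.
\end{itemize}
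If $\|\Omega\|<\ws/2$, they are also equivalent to (iii) with unknown gravity.
\end{cor}

\begin{rem}
The number of copies is of order $\varepsilon^{-3}$ for known gravity and $\varepsilon^{-6}$ for unknown gravity. It does not depend on the motion or the initial error, but it is large. For known gravity, \eqref{eq:fixed} is the economical choice at short intervals and \eqref{eq:bvp} at long ones.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Spherical Planet}

Let $U=-\mu/\|p\|$ with $\mu>0$ and spin axis $e_3$. On a sphere of radius $r\geq r_0$, gravity is $-\sigma^2p$ with $\sigma^2=\mu/r^3$. Let $u(t)$ be a unit vector in the equatorial plane that turns with the planet, and consider
\[
p_\pm(t)=\sqrt{r^2-z(t)^2}\,u(t)\pm z(t)e_3,\qquad |z|<r.
\]
The specific forces $\ddot p_\pm+\sigma^2p_\pm$ have equal equatorial components, and their polar components are $\pm(\ddot z+\sigma^2z)$.

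If $T_M\geq\pi/\ws$, take $\sigma=\pi/T_M$, $z=z_0\sin\sigma t$ with $0<z_0<r$, and $t_j=jT_M$. Given the same attitude, the two vehicles have identical readings. Thus $\Err(0)>0$ for all $T_M\geq\pi/\ws$. At $T_M=\pi/\ws$ these are two ships crossing the equator in opposite phase, and their ground speed can be arbitrarily small.

If $T_M<\pi/\ws$, take $r=r_0$ and $z=\delta\chi_{\ws,T_M}$, extended by $z(t+T_M)=-z(t)$. Both specific forces are within $\delta$ of their mean, and the velocities at $jT_M$ differ by $2\gamma\delta$. With Theorem~\ref{thm:limit}(a), this gives the exact value
\[
\Err(\delta)=\gamma\delta\qquad\text{whenever }\gamma_p\delta<r_0 .
\]

\subsection{Oblate Earth}

Consider the standard potential
\[
U=-\frac{\mu}{\|p\|}+\mu J_2a_e^2\,\frac{3(e_3\T p)^2-\|p\|^2}{2\|p\|^5},
\]
and let $J=J_2a_e^2/r_0^2\in[0,1/25]$. For $\|p\|=r_0$ and a unit vector $u$, put $z=e_3\T p/r_0$, $s=u\T p/r_0$ and $w=e_3\T u$. Differentiating twice gives
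\begin{align*}
\frac{r_0^3}{\mu}u\T\nabla^2U\,u&=1-3s^2+J\big(\tfrac32+3w^2-\tfrac{15}2z^2\\
&\qquad-30zws+\tfrac{105}2z^2s^2-\tfrac{15}2s^2\big)\\
&\leq1+\tfrac92J-(3-75J)s^2,
\end{align*}
where we used $-30zws\leq\frac{15}2z^2+30s^2$. The value $1+\frac92J$ is attained on the equator with $u=e_3$. Hence $\ws^2=(\mu/r_0^3)(1+\frac92J)$.

Take $\mu=3.986\times10^{14}\,\mathrm{m^3/s^2}$, $a_e=6378.1$ km and $J_2=1.0826\times10^{-3}$. For $r_0=a_e$ the limit $\pi/\ws$ is $42.14$ minutes, and for the polar radius $r_0=6356.8$ km it is $41.93$ minutes. In this gravity model, the limit for vehicles anywhere above the reference ellipsoid lies between these two values. The fixed-gain observer is guaranteed to work up to $16.6$ minutes. For $r_0=a_e$, the optimal gain compares as follows with its constant-gravity value $T_M/2$.
\begin{center}
\begin{tabular}{c|cccc}
\hline
$T_M$ (minutes)&10&20&30&40\\ \hline
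$\gamma/(T_M/2)$&1.05&1.24&1.84&8.4\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}

Outside a sphere enclosing a planet, robust global navigation from intermittent pose measurements is possible whenever the maximal sampling interval is below half the Schuler period. This period is set by the local gravity gradient alone. For spin rates below $\ws/2$, an unknown planet-fixed gravity offset does not reduce the bound. For stationary fields the bound is sharp, and we have found the optimal gain from specific-force error to velocity error for known gravity and exact fixes. We have not proved the converse for rotating planets without axial symmetry. The exact limit of the scalar fixed-gain observer, which lies between $1.246/\ws$ and $1.48/\ws$ for a sphere, also remains open.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:gravity}}\label{app:gravity}

\begin{lem}\label{lem:harm}
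Let $h$ be harmonic on a neighborhood of $\Dom$, with $\|\nabla h\|\leq L$ on $\Dom$. Suppose that $h(x)-b\T x\to0$ as $\|x\|\to\infty$, for some $b\in\RR^3$ with $\|b\|\leq L/3$. Then $|h(p)-h(q)|\leq L\|p-q\|$ for all $p,q\in\Dom$.
\end{lem}

\begin{pf}
Rescale so that $r_0=1$. The segment from $p$ to $q$ consists of pieces in $\Dom$, on which the gradient bound applies, and at most one chord of the sphere. By symmetry in $p$ and $q$, it therefore suffices to prove $h(p)-h(q)\leq L\|p-q\|$ for distinct $p,q$ on the unit sphere.

The bisecting plane of such points contains the origin. Choose coordinates in which this plane is $x_3=0$ and $p_3>0$, and let $S$ be the reflection in it. The function
\[
\phi(x)=\tfrac12\big(h(x)-h(Sx)\big)
\]
is harmonic and vanishes on the plane. It satisfies $\|\nabla\phi\|\leq L$ on $\Dom$, and $\phi(x)-b_3x_3\to0$ at infinity. Since $q=Sp$, we must show that $\phi(p)\leq Lp_3$.

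On the upper unit hemisphere, the ratio $\phi(x)/x_3$ extends continuously to the equator, where it equals $\partial\phi/\partial x_3\leq L$. Suppose that its maximum $m$ exceeds $L$. The maximum is then attained at a unit vector $y$ with $y_3>0$. Define
\[
\psi(x)=b_3x_3+(m-b_3)\frac{x_3}{\|x\|^3}-\phi(x).
\]
This function is harmonic on $\{\|x\|>1,\ x_3>0\}$, vanishes on the plane, and tends to zero at infinity. On the hemisphere it equals $mx_3-\phi\geq0$. By the maximum principle, $\psi\geq0$ throughout the region. Since $\psi(y)=0$, we have $\nabla\psi(y)=\ell y$ for some $\ell\geq0$. Differentiating the definition of $\psi$ gives
\[
\nabla\phi(y)=me_3-ky,\qquad k=\ell+3(m-b_3)y_3 .
\]
Because $3b_3\leq L<m$, we have $k\geq2my_3>0$. Therefore
\[
\|\nabla\phi(y)\|^2=m^2+k(k-2my_3)\geq m^2>L^2,
\]
which is a contradiction.
\end{pf}

To prove the theorem, let $F(p)=\nabla U(p)+\ws^2p/2$. The eigenvalues of $\nabla^2U$ are at most $\ws^2$ and sum to zero, so they lie in $[-2\ws^2,\ws^2]$. The Jacobian of $F$ thus has norm at most $L=3\ws^2/2$ on $\Dom$. For a unit vector $u$, the function $h=u\T F$ is harmonic. Since $\nabla U\to0$ at infinity, it satisfies Lemma~\ref{lem:harm} with $b=\ws^2u/2$, whose norm is exactly $L/3$. Maximizing over $u$ gives $\|F(p)-F(q)\|\leq L\|p-q\|$. This is \eqref{eq:sector} at $t=0$, and the general case follows by rotation.

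\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We begin with a comparison estimate on one sampling interval.

\begin{lem}\label{lem:gap}
Let $0<\tau\leq T_M<\pi/\ws$, and let $e:[0,\tau]\to\RR^3$ have a Lipschitz derivative and satisfy $e(0)=e(\tau)=0$. Suppose that $\ddot e=\Delta+n$, with $e\T\Delta\geq-\ws^2\|e\|^2$ and $\|n\|\leq\delta$ almost everywhere. Then $\|e(t)\|\leq\gamma_p\delta$ on $[0,\tau]$, and $\|\dot e(0)\|,\|\dot e(\tau)\|\leq\gamma\delta$.
\end{lem}

\begin{pf}
By the properties of \eqref{eq:chi}, it suffices to show that $z=\|e\|-\delta\chi_{\ws,\tau}$ is nonpositive. Otherwise, let $(s_1,s_2)$ be a connected component of $\{z>0\}$. There $e\neq0$, so
\[
\frac{d^2}{dt^2}\|e\|\geq\frac{e\T\ddot e}{\|e\|}\geq-\ws^2\|e\|-\delta,
\]
and hence $\ddot z+\ws^2z\geq0$. Multiply by $\sin k(t-s_1)$, where $k=\pi/(s_2-s_1)>\ws$, and integrate twice by parts. The boundary terms vanish because $z$ is Lipschitz and $z(s_1)=z(s_2)=0$. We obtain
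\[
(\ws^2-k^2)\int_{s_1}^{s_2}z\sin k(t-s_1)\,dt\geq0,
\]
which is impossible.
\end{pf}

\emph{Part (a).} Let $\tau=t_{j+1}-t_j$. Consider the iteration
\[
-\ddot q_{k+1}+\tfrac12\ws^2q_{k+1}=\tfrac12\ws^2q_k-G(t,q_k)-\hat f
\]
with the boundary values in \eqref{eq:bvp}. Under zero boundary conditions, the inverse of $-d^2/dt^2+\ws^2/2$ has $L^2$ norm $(\pi^2/\tau^2+\ws^2/2)^{-1}$. By \eqref{eq:sector} for $G$, the iteration is an $L^2$ contraction with factor
\[
\frac{3\ws^2\tau^2}{2\pi^2+\ws^2\tau^2}<1 .
\]
Thus \eqref{eq:bvp} has a unique solution $q$. For exact fixes, $e=p-q$ satisfies Lemma~\ref{lem:gap} by \eqref{eq:oneside}, so
\begin{equation}\label{eq:bvperr}
\|v(t)-\dot q(t)\|\leq\gamma\delta\quad\text{for }t\in\{t_j,t_{j+1}\}.
\end{equation}
Taking $\hat v(t_{j+1})=\dot q(t_{j+1})$ proves (a).

\emph{Part (b).} Here $g=-\nabla U$. On the connected interior of $\Dom$, the continuous function $\lambda_M(\nabla^2U)$ has supremum $\ws^2$ and tends to zero at infinity. For each $\sigma\in(0,\ws)$ there is therefore an interior point $p_0$ at which $H=\nabla^2U(p_0)$ has largest eigenvalue $\sigma^2$. Let $u$ be a corresponding unit eigenvector.

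Take $\sigma<\min\{\ws,\pi/T_M\}$ and $t_j=jT_M$. Extend $\chi=\chi_{\sigma,T_M}$ by $\chi(t+T_M)=-\chi(t)$, which gives a function with Lipschitz derivative. For small $\varepsilon>0$, the curves $p_\pm=p_0\pm\varepsilon\chi u$ with $R=I_3$ are motions with the same landmark readings. Their specific forces are
\[
\ddot p_\pm+\nabla U(p_\pm)=\nabla U(p_0)\pm\varepsilon(\ddot\chi+\sigma^2\chi)u+O(\varepsilon^2),
\]
uniformly in time, and $|\ddot\chi+\sigma^2\chi|=1$. For a suitable $\varepsilon=\delta-O(\delta^2)$, both are within $\delta$ of $\hat f=\nabla U(p_0)$. The two motions can thus produce the same data, while their velocities differ by $2\varepsilon\tan(\sigma T_M/2)/\sigma$ at every $t_j$. Any estimator has at least half this asymptotic error on one of them. Hence
\[
\liminf_{\delta\downarrow0}\frac{\Err(\delta)}\delta\geq\frac{\tan(\sigma T_M/2)}\sigma .
\]
Letting $\sigma\uparrow\min\{\ws,\pi/T_M\}$ and using (a) proves (b).

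\emph{Part (c).} Choose $\sigma$ with $\max\{T_m,\pi/\ws\}<\pi/\sigma<T_M$, and take $p_0$ and $H$ as above. Near the origin define the even function
\[
V(e)=\tfrac12\big(U(p_0+e)+U(p_0-e)\big)-U(p_0).
\]
It satisfies $V(e)=\frac12e\T He+O(\|e\|^4)$ and $e\T\nabla V(e)=2V(e)+O(\|e\|^4)$.

For small $\varepsilon>0$, maximize $\int_0^1V(e)\,dt$ over $e\in H_0^1(0,1;\RR^3)$ subject to $\int_0^1\|\dot e\|^2dt\leq\varepsilon^2$. This set is compact in the uniform norm and its elements satisfy $\|e(t)\|\leq\varepsilon$, so a maximizer $e_\varepsilon$ exists. By Wirtinger's inequality and the trial function proportional to $u\sin\pi t$, the maximum is $\sigma^2\varepsilon^2/(2\pi^2)+O(\varepsilon^4)$. Consequently,
\[
\int_0^1e_\varepsilon\T\nabla V(e_\varepsilon)\,dt=\frac{\sigma^2\varepsilon^2}{\pi^2}+O(\varepsilon^4)>0 .
\]
The constraint is therefore active, and $-\vartheta\ddot e_\varepsilon=\nabla V(e_\varepsilon)$ for some multiplier $\vartheta$. Testing this equation against $e_\varepsilon$ gives $\vartheta=\sigma^2/\pi^2+O(\varepsilon^2)$.

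For small $\varepsilon$ we have $T=\vartheta^{-1/2}\in(T_m,T_M)$. The function $e(t)=e_\varepsilon(t/T)$ is a nonzero solution of $\ddot e=-\nabla V(e)$ with $e(0)=e(T)=0$. Since $V$ is even, its odd $2T$-periodic extension solves the same equation. Uniqueness of solutions gives $\dot e(jT)\neq0$. The motions $p_\pm=p_0\pm e$ with $R=I_3$ meet at every $t_j=jT$, and both have the specific force $\frac12(\nabla U(p_0+e)+\nabla U(p_0-e))$. This proves (c).

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\emph{Part (a).} Let $\alpha=\ws/\sqrt2$. The hypothesis is equivalent to $\tanh(\alpha T_M)<1/\sqrt2$. Consider first exact data on one interval, shifted to $[0,\tau]$. The error $e=p-\hat p$ satisfies $e(0)=0$ after the reset, and \eqref{eq:sector} gives
\[
\ddot e=\alpha^2e+w,\qquad\|w\|\leq3\alpha^2\|e\|.
\]
Since $\|\ddot e\|\leq4\alpha^2\|e\|$, comparison of the integral equations yields $\|e(t)\|\leq\|\dot e(0)\|y(t)$, where $y(t)=\sinh(2\alpha t)/(2\alpha)$. By variation of constants, the velocity error after the next reset is
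\begin{equation}\label{eq:voc}
\dot e(\tau)-\ws e(\tau)=z(\tau)\dot e(0)+\int_0^\tau z(\tau-t)w(t)\,dt,
\end{equation}
where $z(t)=\cosh\alpha t-\sqrt2\sinh\alpha t$ is positive on $[0,T_M]$. The norm of \eqref{eq:voc} is thus at most $\|\dot e(0)\|$ times
\begin{align*}
z(\tau)&+3\alpha^2\int_0^\tau z(\tau-t)y(t)\,dt=\dot y(\tau)-\ws y(\tau)\\
&=1-\sinh(2\alpha\tau)\big(1/\sqrt2-\tanh\alpha\tau\big).
\end{align*}
The first equality is \eqref{eq:voc} applied to $y$. The maximum $\theta_0$ of this factor over $[T_m,T_M]$ is less than one.

With errors, apply this estimate to the solution of \eqref{eq:model} that starts from $(p(t_j),\hat v(t_j))$ and has input $Ra$. By Gronwall's inequality, it differs from the observer on this interval by $O(\|\nu_j\|+\sup\|n\|)$. The updated velocity errors therefore satisfy
\[
\|\tilde v_{j+1}\|\leq\theta_0\|\tilde v_j\|+c\Big(\|\nu_j\|+\|\nu_{j+1}\|+\sup_{[t_j,t_{j+1}]}\|n\|\Big).
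\]
Iterating, and using Gronwall's inequality between samples, gives \eqref{eq:RGE} whenever $\theta_0e^{\lambda T_M}<1$.

\emph{Part (b).} Let $T=T_M$, $t_j=jT$ and $\sigma=1.48/T<\ws$. Keep the vehicle at rest in the inertial frame, at the radius $r>r_0$ with $\mu/r^3=\sigma^2$. For exact data, the error map over one period is smooth near zero. If \eqref{eq:RGE} holds, its Jacobian at zero is Schur stable.

The Jacobian splits into two horizontal blocks and one vertical block. Each is $2\times2$, with determinant $1-k_p$ and trace $(2-k_p)\dot y(T)-k_vy(T)$. Here $y(t)=\sin(\sigma t)/\sigma$ for the horizontal blocks and $y(t)=\sinh(\sqrt2\sigma t)/(\sqrt2\sigma)$ for the vertical block. Schur stability requires $0<k_p<2$ and $|\dot y(T)-ky(T)|<1$, where $k=k_v/(2-k_p)$. The two kinds of block then give
\[
\sqrt2\,\sigma\tanh(\sigma T/\sqrt2)<k<\sigma\cot(\sigma T/2).
\]
At $\sigma T=1.48$, the left side exceeds $1.10\sigma$ and the right side is below $1.10\sigma$. This is a contradiction.

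\section{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

We first remove the position mismatch at the samples. Let $q$ be the piecewise cubic function that equals $p-p'$ and has zero derivative at $t_j,\dots,t_{j+N}$. Then $\|q\|\leq\varrho$ and $\|\ddot q\|\leq12\varrho/T_m^2$. At these sampling times, $e=p-p'-q$ vanishes and $\dot e=v-v'$. With $\tilde d=d-d'$ and $\Delta=G(t,p'+e)-G(t,p')$, the Lipschitz bound in \eqref{eq:oneside} gives
\begin{equation}\label{eq:reduced}
\ddot e=\Delta+\tilde d+\bar n,\quad
\|\bar n\|\leq\bar\delta:=\delta+\Big(2\ws^2+\frac{12}{T_m^2}\Big)\varrho .
\end{equation}
The norm $D=\|\tilde d\|$ is constant. Applying Lemma~\ref{lem:gap} on each interval yields
\begin{equation}\label{eq:apriori}
\|e(t)\|\leq\gamma_p(D+\bar\delta),\qquad\|\dot e(t_i)\|\leq\gamma(D+\bar\delta)
\end{equation}
for $j\leq i\leq j+N$. For known gravity $D=0$, and \eqref{eq:obs} follows with $N=1$ and $\kappa'=\gamma$.

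For unknown gravity it remains to prove $D=O(\bar\delta)$. We may assume $D>\bar\delta$ and rescale time so that $\ws=1$. Put $s=\Delta+e$. By \eqref{eq:reduced} and \eqref{eq:coco},
\[
\ddot e+e=s+\tilde d+\bar n,\qquad e\T s\geq\tfrac13\|s\|^2.
\]
All integrals and boundary terms below are over $[t_j,t_{j+N}]$, whose length is $\ell\geq NT_m$. Each sampling interval is shorter than $\pi$, so Wirtinger's inequality gives $\int e\T(\ddot e+e)=\int(\|e\|^2-\|\dot e\|^2)\leq0$. Therefore
\begin{equation}\label{eq:energy}
\int\Big(\tfrac13\|s\|^2+\tilde d\T e+\bar n\T e\Big)\leq0 .
\end{equation}
Split $\tilde d=\tilde d_\parallel+\tilde d_\perp$ along and across the spin axis, using any axis if $\Omega=0$. Define
\[
m=\tilde d_\parallel+\frac{\tilde d_\perp}{1-\|\Omega\|^2}.
\]
Then $\ddot m+m=\tilde d$ and $\|m\|\leq\frac43D$. Since $e$ vanishes at both endpoints, integration by parts gives
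\[
\int\tilde d\T e=\int m\T(s+\tilde d+\bar n)-\big[m\T\dot e\big].
\]
Substitute this in \eqref{eq:energy} and use $\frac13\|s\|^2+m\T s\geq-\frac34\|m\|^2$ to obtain
\begin{equation}\label{eq:key}
\int\Big(m\T\tilde d-\tfrac34\|m\|^2\Big)\leq\big[m\T\dot e\big]-\int\bar n\T(e+m).
\end{equation}
The integrand on the left equals
\[
\tfrac14\|\tilde d_\parallel\|^2+\frac{1-4\|\Omega\|^2}{4(1-\|\Omega\|^2)^2}\|\tilde d_\perp\|^2\geq c_0D^2,
\]
where $c_0=\frac14-\|\Omega\|^2>0$. We bound the right side of \eqref{eq:key} by \eqref{eq:apriori} and $D+\bar\delta<2D$, which gives
\[
c_0\ell D^2\leq\tfrac{16}3\gamma D^2+\ell\big(2\gamma_p+\tfrac43\big)\bar\delta D .
\]
Choose $N$ with $c_0NT_m\geq\frac{32}3\gamma$. The first term on the right is then at most half the left side, so $D\leq(4\gamma_p+\frac83)\bar\delta/c_0$. Together with \eqref{eq:apriori}, this proves \eqref{eq:obs}.

\section{Proof of Theorem~\ref{thm:bank}}\label{app:bank}

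Let $\hat\xi_k$ and $r_k$ be the values used in the restart at $t_{kN}$. Define
\[
\tilde\xi_k=\xi(t_{kN})-\hat\xi_k,\qquad\beta_k=\max\{\|\tilde\xi_k\|-r_k,\,0\}.
\]
Let $w_k$ be the sum of $\sup\|n\|$ and $\max\|\nu_j\|$ over the closed window $[t_{kN},t_{(k+1)N}]$.

At every sampling time of this window, the position of the selected copy is within $\rho^{i_*}+w_k$ of the true position. Lemma~\ref{lem:obs} and $r_{k+1}=\kappa\rho^{i_*}$ give
\begin{equation}\label{eq:beta}
\beta_{k+1}\leq(\kappa+\kappa')w_k .
\end{equation}
The vector $\xi(t_{kN})$ lies within $\beta_k$ of the ball of radius $r_k$ about $\hat\xi_k$. Some copy with $b=0$ therefore starts with a $\xi$-error of at most $\varepsilon r_k+\beta_k$. By \eqref{eq:gronwall}, its residual is at most $c_1(\varepsilon r_k+\beta_k+w_k)+w_k$. The selected residual is no larger, so
\begin{equation}\label{eq:radius}
r_{k+1}\leq\theta(r_k+\beta_k/\varepsilon)+\kappa(c_1+1)w_k .
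\end{equation}
Set $z_k=r_k+\beta_k/\varepsilon$. Then $\|\tilde\xi_k\|\leq z_k$ and $z_0=\|\tilde\xi_0\|/\varepsilon$. By \eqref{eq:beta} and \eqref{eq:radius}, there is a constant $c_2$ with $z_{k+1}\leq\theta z_k+c_2w_k$. Hence
\[
\|\tilde\xi_k\|\leq\theta^kz_0+c_2\sum_{l=0}^{k-1}\theta^{k-1-l}w_l .
\]
For $t\in[t_{kN},t_{(k+1)N})$ and $l<k$, we have $t\leq(k+1)NT_M$ and $w_l\leq e^{\lambda(k+1-l)NT_M}W_\lambda(t)$. Since $\theta e^{\lambda NT_M}\leq\frac12$,
\[
\|\tilde\xi_k\|\leq e^{\lambda NT_M}e^{-\lambda t}z_0+2c_2e^{2\lambda NT_M}W_\lambda(t).
\]
Applying \eqref{eq:gronwall} to the output copy on $[t_{kN},t]$ proves \eqref{eq:RGE}.

Finally, suppose that gravity is known, so that $N=1$, and that $\nu_j=0$ and $\|n\|\leq\delta_0$. For $k\geq1$, Lemma~\ref{lem:obs} gives
\begin{equation}\label{eq:cert}
\|v(t_k)-\hat v(t_k)\|\leq r_k+\gamma\delta_0 .
\end{equation}
Let $q$ solve \eqref{eq:bvp} on $[t_k,t_{k+1}]$. By \eqref{eq:bvperr} and \eqref{eq:cert}, $\|\dot q(t_k)-\hat v(t_k)\|\leq r_k+2\gamma\delta_0$. Some copy with $b=1$ thus starts with a velocity within $\varepsilon(r_k+2\gamma\delta_0)$ of $\dot q(t_k)$. This copy has the same initial position and input as $q$, and $q$ has zero residual. By \eqref{eq:gronwall},
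\[
r_{k+1}\leq\theta(r_k+2\gamma\delta_0).
\]
It follows that $\limsup_k r_k\leq2\theta\gamma\delta_0/(1-\theta)$. Substituting in \eqref{eq:cert} gives \eqref{eq:nearopt}.

\end{document}
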